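\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\rk}{\mathrm{rk}}
\newcommand{\PSPACE}{\mathrm{PSPACE}}
\newcommand{\BPP}{\mathrm{BPP}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Hit}{\mathrm{Hit}}
\newcommand{\eps}{\varepsilon}

\title{Conditional Exponential Lower Bounds for All Polynomial-Time
Oblivious Branching Rules in DPLL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A branching rule for DPLL is oblivious if its choice at a node does
not depend on the parts of the search tree already closed. We prove
that, unless $\PSPACE=\BPP$, every randomized polynomial-time
oblivious rule builds trees larger than $2^{n^{1-\eps}}$ on some
$n$-variable formulae whose optimal trees have size at most
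$2^{n^\eps}$. The assumption is necessary. If satisfiability of CNF
formulae with $v$ variables is not in randomized time
$2^{O(\sqrt v)}\cdot\poly$, the optimal size can be lowered to
$n^\eps$. We then consider oblivious procedures that only narrow each
choice to $n^{1-\kappa}$ candidates, among which the best is taken.
Unless $\PSPACE\subseteq\NP/\poly$, every polynomial-time procedure of
this kind forces size $2^{n^{\kappa-\eps}}$ on some formulae of optimal
size at most $2^{n^\eps}$. This nearly matches the size
$2^{O(n^{\kappa+\eps}\log n)}$ achievable with candidates drawn at
random. In contrast, with no assumption, a polynomial-time rule with
polynomial memory builds trees of size $n^{O(\log(s+2))}$ on all
unsatisfiable formulae of optimal size $s$.
\end{abstract}

\section{Introduction}

The cost of DPLL~\cite{dll} on an unsatisfiable formula is the size of
its search tree, which is determined by the rule that chooses the
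branching variables. Liberatore~\cite{lib00,lib02} proved that
recognizing an optimal choice is $\Delta^p_2[\log n]$-hard, and
$\NP^{\mathrm{PP}}$-hard when branching is confined to a given set of
variables. These results concern exact optimality. They leave room for
an efficient rule whose trees are never much larger than optimal.

At the end of~\cite{lib02}, Liberatore contrasts the local problem of
making one choice with the global problem of finding a whole short
proof, known as automatizability. He suggests that the first may be
hard even when the second is feasible, and points out that oblivious
solvers face the first. The global problem has a quasi-polynomial
solution: if a formula with $n$ variables has a tree of size $s\ge2$,
some tree can be found in time $n^{O(\log s)}$ times a
polynomial~\cite{eh,bp}. Lower bounds on automatizability are therefore
at most quasi-polynomial.

In this paper we show, under standard assumptions, that the loss in the
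local problem is exponential. We call a rule \emph{oblivious} if it
sees only the input formula, the path to the current node and a random
seed. This includes every polynomial-time look-ahead heuristic that
keeps no record of closed subtrees. Fix a small $\eps>0$.

\begin{enumerate}
\item Unless $\PSPACE=\BPP$, every polynomial-time oblivious rule builds
trees larger than $2^{n^{1-\eps}}$ on some formulae of optimal size at
most $2^{n^\eps}$. If $\PSPACE=\BPP$, an optimal randomized rule exists
(Theorem~\ref{equivalence}).

\item The same lower bound holds on formulae of optimal size at most
$n^\eps$, unless CNF satisfiability on $v$ variables is in randomized
time $2^{O(\sqrt v)}\cdot\poly$ (Theorem~\ref{tiny}).
\end{enumerate}

Our main result is about a much easier task than choosing a variable.
Restricted-branching solvers, and look-ahead solvers with
preselection~\cite{la}, first cut the variables down to a set of
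candidates. Suppose that $n^{1-\kappa}$ candidates are kept, that they
may change from node to node, and that the best of them is always taken.

\begin{enumerate}
\setcounter{enumi}{2}
\item Unless $\PSPACE\subseteq\NP/\poly$, every polynomial-time
oblivious way of computing the candidates forces size
$2^{n^{\kappa-\eps}}$ on some formulae of optimal size at most
$2^{n^\eps}$ (Theorem~\ref{main}). Random candidates allow size
$2^{O(n^{\kappa+\eps}\log n)}$ on each such formula with high probability
(Theorem~\ref{random}).
\end{enumerate}

\noindent Under this assumption, then, reading the clauses gives
essentially no better worst-case exponent than drawing lots. Finally,
obliviousness is essential to these bounds.

\begin{enumerate}
\setcounter{enumi}{3}
\item Unconditionally, a deterministic rule that takes polynomial time
per choice and keeps polynomial memory builds trees of size
$n^{O(\log(s+2))}$ (Theorem~\ref{memory}). Unless
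$\PSPACE\subseteq\NP/\poly$, this is impossible with $(1-\eps)\log n$
bits of memory (Corollary~\ref{few-bits}).
\end{enumerate}

\noindent All results concern DPLL without clause learning or
backjumping. The hard formulae have polynomial length and clauses of
$O(\log n)$ literals.

Section~\ref{prelim} contains the definitions and the construction
shared by the lower bounds. Oblivious rules are treated in
Section~\ref{sec-oblivious}, restricted branching in
Section~\ref{sec-restricted}, and rules with memory in
Section~\ref{sec-memory}. Section~\ref{sec-conclusions} compares the
results with earlier work.

\section{Preliminaries}
\label{prelim}

A formula $F$ is a set of clauses, $|F|$ is its length, and $n\ge2$ is
the number of its variables. If $\rho$ is a partial assignment or a
literal, $F|\rho$ is obtained by deleting the satisfied clauses and the
false literals. Logarithms are in base two, and are rounded up when
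they count bits.

\subsection{Search Trees and Rank}

Let $D(F)$ be the result of applying unit propagation and the monotone
literal rule in a fixed order, until neither applies or the empty
clause appears. A \emph{search tree} of an unsatisfiable $F$ is empty
if $D(F)$ contains the empty clause. Otherwise its root is labeled by a
variable $x$ of $D(F)$, and its subtrees are search trees of
$D(F)|\neg x$ and $D(F)|x$. We call $D(F)$ the formula at the root. The
size of a tree is its number of nodes, and $s(F)$ is the least size of
a search tree of $F$. All proofs below also work for plain
backtracking, where $D(F)=F$.

A \emph{decision tree} of $F$ queries variables, with no
simplification, until the answers falsify a clause. The empty tree has
\emph{rank} $0$. A tree whose subtrees have ranks $a$ and $b$ has rank
$\max(a,b)$ if $a\ne b$, and $a+1$ otherwise. Let $\rk(F)$ be the least
rank of a decision tree of $F$.

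An \emph{$r$-chain} of $F$ is a sequence $\lambda_1,\ldots,\lambda_p$ of
literals on distinct variables of $F$ such that
$F|\{\neg\lambda_1,\ldots,\neg\lambda_p\}$ contains the empty clause and
\[
\rk(F|\{\neg\lambda_1,\ldots,\neg\lambda_{i-1},\lambda_i\})\le r-1
\qquad(1\le i\le p).
\]
The following facts are standard; the algorithm goes back to Ehrenfeucht
and Haussler~\cite{eh}.

\begin{lemma}
\label{rank}
Let $F$ be unsatisfiable.
\begin{enumerate}
\item $s(F)$ is at most the size of any decision tree of $F$, and
$\rk(F|\rho)\le\rk(F)$ for every $\rho$.
\item $\rk(F)\le1+\log(s(F)+1)$.
\item For $r\ge1$, $F$ has an $r$-chain if and only if $\rk(F)\le r$. If
$r=\rk(F)\ge1$, then $r$ and an $r$-chain can be found in $n^{O(r)}$
steps, each polynomial in $|F|$, with $O(rn\log n)$ bits stored between
steps.
\end{enumerate}
\end{lemma}

\begin{proof}
A decision tree of $F$ becomes one of $F|\rho$ if each query to an
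assigned or absent variable is replaced by a suitable subtree of it.
Neither size nor rank grows. Doing this at every node for the values
set by $D$ gives a search tree. This proves the first claim.

If $\lambda$ is a unit clause, querying it shows that
$\rk(F)\le\max(1,\rk(F|\lambda))$. If $\lambda$ is monotone, then
$F|\lambda\subseteq F$. Hence $\rk(F)\le\max(1,\rk(D(F)))$. By
induction, $\rk(F)$ exceeds the rank of any search tree by at most one.
A tree of rank $r$ has at least $2^r-1$ nodes, which gives the second
claim.

Querying an $r$-chain in order gives rank at most $r$. Conversely, if
$1\le\rk(F)\le r$, the root of a tree of least rank gives a literal
$\lambda$ with $\rk(F|\lambda)\le r-1$. For any such literal we still
have $\rk(F|\neg\lambda)\le r$, so a chain can be built greedily. This
takes at most $2n^2$ recursive tests for rank $r-1$. The state is a
stack of at most $r$ partial chains and counters. We try
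$r=1,2,\ldots$ in turn.
\end{proof}

\subsection{Ways of Choosing}

\begin{definition}
A \emph{selector} is an algorithm $S$ that receives a formula $F$, the
sequence of branching literals leading to a node, and a seed $\omega$.
In time polynomial in $|F|$, it returns a nonempty set of variables of
the formula at that node, the \emph{candidates}. The seed is a uniformly
random string of polynomial length, drawn once for the whole tree.

For unsatisfiable $F$, the random variable $s_S(F)$ is the least size
of a search tree in which every node is labeled by one of its
candidates. An \emph{oblivious rule} is a selector that always returns
one candidate.
\end{definition}

Thus selectors and oblivious rules are polynomial-time by definition.
A rule that tosses fresh coins at every node has the same expected tree
size as the rule that uses the same coins at all nodes of equal depth,
because each path occurs with the same probability. Our lower bounds
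therefore also apply to the expected size for such rules.

\begin{definition}
A \emph{rule with memory} is a deterministic algorithm called at the
nodes of the tree in depth-first order. It receives $F$, the branching
literals leading to the node, and the string it stored at its previous
call. In time polynomial in $|F|$, it returns a variable of the formula
at the node, the value to try first, and a new string.
\end{definition}

\subsection{Walks in a Search Tree}

We bound tree size by a form of the game of Pudl\'ak and
Impagliazzo~\cite{pi}. The \emph{trace} of a path is the sequence of
literals set along it by branching or by unit propagation. Monotone
literals are left out. Since setting them only deletes clauses, the
current formula is always a subset of $F|\tau$, where $\tau$ is the
current trace.

An \emph{opponent} is a deterministic strategy that is consulted whenever
a variable is about to enter the trace. It either prescribes a value or
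declares the variable \emph{free}, in which case a fair coin gives the
value. It may also stop. It is \emph{safe} if, whatever the coins show,
none of its answers makes the trace falsify a clause of $F$.

At a unit propagation step, a safe opponent must prescribe the
propagated value, as the other value falsifies a clause. It therefore
defines a random walk down the tree, with coins tossed only at nodes.
The walk never meets the empty clause, so it ends only when the
opponent stops.

\begin{lemma}
\label{walk}
In a search tree of size $z$, the walk of a safe opponent tosses $t$ or
more coins with probability at most $z\,2^{1-t}$.
\end{lemma}

\begin{proof}
The $t$-th coin is tossed at a node. Different outcomes of the first
$t-1$ coins lead to different nodes, and each outcome has probability
$2^{1-t}$.
\end{proof}

\subsection{Encoding Quantified Formulae}

We now build a set of clauses that is easy to contradict on true
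quantified formulae and hard to contradict on false ones. It is a
variant with alternation of the formulae of Atserias and
M\"uller~\cite{am}. The use of sparse graphs of pointers is due to de
Rezende~\cite{dr}; see also~\cite{cdgs}.

Let $H$ be a bipartite graph with $M$ right vertices, in which every
left vertex has $\Delta$ edges. Here $\Delta\ge2$ is a power of two, and
parallel edges are allowed. We say that $H$ \emph{serves $q$ requests} if
there is a strategy for the following game. In each of $q$ rounds a
vertex is requested, and the strategy may then enlarge its matching,
which is initially empty. A requested left vertex must be matched by
the end of the round. A requested right vertex that is unmatched at the
end of the round must stay unmatched.

The strategy for sparse graphs below is the usual closure argument, as
in~\cite{alm}.

\begin{lemma}
\label{matching}
The following graphs serve $q$ requests, by strategies that run in time
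polynomial in the size of the graph.
\begin{enumerate}
\item The complete bipartite graph, with $q=\Delta=M$.
\item With probability $1-O(1/M)$, a random graph with $M^2$ left
vertices, with $q=\lfloor M^{1-\eta}/5\rfloor$. Here $0<\eta<1$ and
$\Delta\ge12/\eta$ are constants, and the right ends of the edges are
uniform and independent.
\end{enumerate}
\end{lemma}

\begin{proof}
In the complete graph, match each newly requested left vertex to a right
vertex that is neither matched nor requested. Each round uses up at
most one right vertex.

In the random graph, a given set of $y\le M^{1-\eta}$ left vertices has
fewer than $3\Delta y/4$ neighbors with probability at most
$2^{\Delta y}(\Delta y/M)^{\Delta y/4}=O(M^{-3})^y$. There are at most
$M^{2y}$ such sets. With probability $1-O(1/M)$, all of them therefore
have at least $3\Delta y/4$ neighbors. Assume that this is the case.

The strategy keeps a set $K$ of left vertices, which are the matched
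ones. Let $Z$ consist of their neighbors and of the requested right
vertices. A requested left vertex is put in $K$. After each request, as
long as some left vertex outside $K$ has more than $\Delta/2$ neighbors
in $Z$, it is also put in $K$, and $Z$ is updated.

Suppose that $y\le M^{1-\eta}$ vertices have been added in this second
way. Then $3\Delta y/4\le|Z|\le\Delta q+\Delta y/2$, so $y\le4q$. As $y$
grows by one at a time, it never exceeds $4q$, and
$|K|\le5q\le M^{1-\eta}$.

Each vertex that enters $K$ in a round had at most $\Delta/2$ neighbors
in the set $Z$ of the start of that round. Any set $X$ of these vertices
thus has at least $\Delta|X|/4\ge|X|$ neighbors outside that set. By
Hall's theorem the new vertices can be matched there, and no vertex
there was matched or requested in an earlier round.
\end{proof}

Consider $N$ quantified formulae
\[
Q_i=\exists Y_1\forall z_1\cdots\exists Y_k\forall z_k\;\varphi_i
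\qquad(1\le i\le N).
\]
Each $Y_h$ is a group of $g$ variables and each $z_h$ is one variable.
Each $\varphi_i$ is a list of $c$ clauses, where $c$ is a power of two.
Let $H$ have at least $2^g\max(N,M)$ left vertices. We define a formula
$\Gamma$ whose variables are grouped in \emph{records} on levels
$0,\ldots,k$.

\begin{itemize}
\item Level $0$ has $N$ records. The $i$-th has an activity bit $e_i$ and
the fixed name $i$.
\item Each level $h\ge1$ has $M$ records, identified with the right
vertices of $H$. Each has an activity bit, a name of $\log N$ bits, and a
copy of every variable of $Y_1,z_1,\ldots,Y_h,z_h$.
\item A record on a level $h<k$ has a pointer of $\log\Delta$ bits for
each $a\in\{0,1\}^g$. The pointers of one level are identified with
distinct left vertices of $H$. The value of a pointer selects an edge,
and so leads to a record of the next level.
\item A record on level $k$ has a clause index of $\log c$ bits.
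\end{itemize}

\noindent The clauses of $\Gamma$ express two conditions.

\begin{description}
\item[(C1)] If a record $R$ on level $h<k$ is active and its pointer for
$a$ leads to $R'$, then $R'$ is active, has the name of $R$, agrees with
$R$ on $Y_1,z_1,\ldots,Y_h,z_h$, and gives $Y_{h+1}$ the value $a$.
\item[(C2)] If a record on level $k$ is active and has name $i$ and
index $j$, then its copies falsify every literal of the $j$-th clause of
$\varphi_i$.
\end{description}

\noindent Each premise is a conjunction of literals, and each conclusion
is a conjunction of conditions on at most two bits. The direct
translation thus has clauses of $O(\log(\Delta Nc))$ literals.
Informally, $e_i$ asserts that the records hold a strategy showing $Q_i$
false. Put
\[
d=k(3+\log N+\log\Delta)+\log c .
\]

\begin{lemma}
\label{gamma}
\leavevmode
\begin{enumerate}
\item If $Q_i$ is true, $\Gamma|e_i$ has a decision tree of depth at
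most $d$.
\item If $H$ serves $q$ requests, there is a strategy that answers any
$q$ queries to variables of $\Gamma$ without falsifying a clause. It
gives $e_i$ the value true exactly when $Q_i$ is false.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Q_i$ be true, and let $R_0$ be the $i$-th record of level $0$. For
$h=1,\ldots,k$, let $a_h$ be the move of a winning existential strategy
against the values of $z_1,\ldots,z_{h-1}$ read so far. Read the pointer
of $R_{h-1}$ for $a_h$, which leads to some $R_h$. Then read the activity
bit, the name and the copy of $z_h$ in $R_h$. If $R_h$ is inactive or its
name is not $i$, a clause of (C1) is false.

Otherwise we obtain a play that satisfies $\varphi_i$. Read the index $j$
of $R_k$, and pick a literal of the $j$-th clause that is true in the
play. If its variable belongs to round $h$, read its copies in
$R_h,\ldots,R_k$. If one of them differs from the play, the first such
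copy violates (C1). If none does, the last violates (C2). At most $d$
bits have been read.

For the second claim, run a separate matching game between the pointers
of each level and the records of the next. A query to a bit of a pointer
is answered by requesting the pointer and giving it the value of the
first edge to its partner. A query to any other bit of a record is
answered by \emph{settling} the record, that is, fixing once and for all
its bits other than pointers. The records of level $0$ are settled from
the start, as the statement prescribes.

To settle a record $R'$ on level $h\ge1$, request it. If it is matched to
the pointer for $a$ of a record $R$, settle $R$ if this has not been done.
If $R'$ is unmatched or $R$ is inactive, make $R'$ inactive and fill it
with zeros. Otherwise fill it as (C1) demands, and choose $z_h$ so that
the rest of the quantified formula is still false. This is possible by
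induction on $h$. On level $k$, choose the index of a falsified clause.

A query causes at most one request in each game, so $q$ queries can be
answered. Condition (C2) holds for all settled records. Suppose that all
variables of a clause of (C1) have been queried and its premise is true.
Then the pointer is matched to $R'$, and $R'$ is settled. By the rules of
the game, $R'$ was already matched to this pointer when it was settled.
So the conclusion is true as well.
\end{proof}

To pass from depth to size we use the parity substitution, as
in~\cite{urq}. If $E\supseteq\Gamma$ is a set of clauses, $E^\oplus$ is
obtained by replacing every variable $u$ of $\Gamma$ with the parity of
two new \emph{twins} $u'$ and $u''$. Other variables are left alone. A
clause with $w$ variables of $\Gamma$ becomes $2^w$ clauses, each
containing all $2w$ twins.

The \emph{twin opponent} declares free the first twin of $u$ that enters
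the trace. On the second, it queries $u$ to the strategy of
Lemma~\ref{gamma} and prescribes the value that gives the right parity.
It makes at most as many queries as it tosses coins.

\section{Oblivious Branching}
\label{sec-oblivious}

In this section $N=1$. We write $Q$ and $\varphi$ for $Q_1$ and
$\varphi_1$, and put $F_Q=(\Gamma\cup\{e_1\})^\oplus$. The last claim of
the next lemma is where obliviousness enters: one path of the tree can
be computed without building the rest.

\begin{lemma}
\label{single}
Let $H$ serve $q\ge4$ requests by a strategy of Lemma~\ref{matching}, and
let $M<2^{gk}$. Then $F_Q$ is unsatisfiable, and the following hold.
\begin{enumerate}
\item If $Q$ is true, $s(F_Q)\le2^{2d+2}$.
\item If $Q$ is false, $s(F_Q)\ge2^{q-1}$.
\item Suppose that $\varphi$ contains no universal variable, and that an
oblivious rule with seed $\omega$ builds a tree of size at most
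$2^{q/2}$ on $F_Q$. Then, given $\omega$, a model of $\varphi$ can be found
with probability at least $1/2$ in time polynomial in the sizes of $F_Q$
and $H$.
\end{enumerate}
\end{lemma}

\begin{proof}
In a model of $\Gamma\cup\{e_1\}$, each of the $2^{gk}$ sequences of
existential moves would lead to a record of level $k$ that stores it.
There are too few records, so $F_Q$ is unsatisfiable.

For the first claim, query $e_1$ and then follow the tree of
Lemma~\ref{gamma}, reading both twins at each query. For the second,
stop the twin opponent after $q$ coins. It is safe and always tosses $q$
coins, so Lemma~\ref{walk} applies.

For the third, run the same opponent as if $Q$ were false, with $e_1$
true and every $z_h$ equal to $0$. The only step that may fail is the
choice of a falsified clause on level $k$. If it fails, the record holds
a model of $\varphi$, and we stop. Until then the opponent is safe. The
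walk is computed in polynomial time by calling the rule at the nodes it
visits. By Lemma~\ref{walk}, it tosses $q$ coins with probability at most
$2^{1-q/2}\le1/2$. In all other cases it finds a model.
\end{proof}

It follows that staying below $2^{n^{1-\eps}}$ nodes on easy formulae is
as hard as being optimal on all formulae.

\begin{theorem}
\label{equivalence}
For every $0<\eps<1/2$, the following are equivalent.
\begin{enumerate}
\item $\PSPACE=\BPP$.
\item Some oblivious rule builds an optimal tree with probability at
least $1/2$ on every unsatisfiable formula.
\item Some oblivious rule $S$ satisfies
$\Pr[s_S(F)\le2^{n^{1-\eps}}]\ge1/n$ for every $F$ with $n$ large enough
and $s(F)\le2^{n^\eps}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first optimal branching variable of a formula can be computed in
polynomial space by exhaustive recursion. If $\PSPACE=\BPP$, it can be
computed in polynomial time with error $2^{-n-1}$. A union bound over the
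nodes of the resulting optimal tree gives the second statement, which
clearly implies the third.

Assume the third. Take $g=1$ and $c=k$, with $k$ a power of two. Every
quantified formula with a CNF matrix can be put in this form by adding
dummy variables and repeating clauses. Let $H$ be complete, with
$q=M=k^C$ and $C=\lceil4/\eps\rceil$. Then $F_Q$ is computable in
polynomial time. For large $k$ we have $M<2^k$ and $M\le n\le k^3M$, and
so
\[
2d+2=O(k\log k)\le n^\eps
\qquad\text{and}\qquad
n^{1-\eps}\le q/2 .
\]
If $Q$ is true, Lemma~\ref{single} and the assumption show that at least
a fraction $1/n$ of the seeds give a tree of size at most $2^{q/2}$.

Apply this first to formulae $\varphi$ without universal variables.
Trying $O(n)$ seeds in the last claim of Lemma~\ref{single} finds a model
with probability $2/3$ if there is one. So $\NP\subseteq\BPP$, and then
the whole polynomial hierarchy is contained in $\BPP$~\cite{zac}.

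For a given seed, the nodes of the tree of $S$ can be recognized in
polynomial time from their paths. Their number is thus a $\#\mathrm P$
function. Such functions can be approximated within a factor of two in
the polynomial hierarchy~\cite{sto}, hence now in randomized polynomial
time. If $Q$ is true, one of $O(n)$ random seeds gives size at most
$2^{q/2}$ with high probability. If $Q$ is false, every seed gives size at
least $2^{q-1}$. We can therefore decide $Q$ in $\BPP$.
\end{proof}

A stronger assumption makes the optimal tree smaller than the formula.

\begin{theorem}
\label{tiny}
Assume that no randomized algorithm decides the satisfiability of CNF
formulae $\varphi$ with $v$ variables in time
$2^{O(\sqrt v)}|\varphi|^{O(1)}$. For every $0<\eps<1$ and every oblivious
rule $S$, there are unsatisfiable formulae $F$ with $n$ arbitrarily large
such that
\[
s(F)\le n^\eps
\qquad\text{and}\qquad
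\Pr[s_S(F)\le2^{n^{1-\eps}}]<1/n .
\]
\end{theorem}

\begin{proof}
Suppose that $S$ and $\eps$ are a counterexample, and let $\varphi$ have
$c$ clauses. Put $k=g=\lceil\sqrt v\rceil+\log c$. We may assume that $g$
is large. Distribute the variables of $\varphi$, with dummies, among
$Y_1,\ldots,Y_k$. Let $M=2^{Cg}$ for an integer constant $C$, and draw $H$
as in Lemma~\ref{matching} with $\eta=\eps/2$. The degree $\Delta$ does
not depend on $C$.

For large $g$ we have $M<2^{gk}$, $M\le n\le2^{2g}M$ and
$d\le g(4+\log\Delta)$. If $C$ is large enough, then
\[
2^{2d+2}\le M^\eps\le n^\eps
\qquad\text{and}\qquad
n^{1-\eps}\le M^{1-\eps+2/C}\le q/2 .
\]
If $\varphi$ is satisfiable, Lemma~\ref{single} therefore finds a model
with probability $\Omega(1/n)$ over $H$, the seed and the walk. We give up
on a trial if the matching strategy fails, repeat $O(n)$ times, and accept
only if a model is found. Both $H$ and $F_Q$ have size $2^{O(g)}$, so the
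total time is $2^{O(\sqrt v)}|\varphi|^{O(1)}$.
\end{proof}

\section{Restricted Branching}
\label{sec-restricted}

The formulae $F_Q$ are not enough against selectors. Their good trees
are shallow, and whoever picks among the candidates can afford to waste
a few branchings to spell out the name of each variable needed. We need
formulae whose good trees are small but deep. The variables on the long
paths will be hidden, so that spelling out their names wastes too many
branchings.

The long paths come from pebbling. In the pebble game on an acyclic
graph, a pebble may be put on a vertex if all its predecessors have one,
and may be removed at any time. Paul, Tarjan and Celoni~\cite{ptc} give,
for every large $T$, a graph with $T$ vertices and in-degree at most two
in which reaching some vertex $z$ requires $\Omega(T/\log T)$ pebbles at
once.

Let $B_T$ have one variable for each vertex. It contains the clause
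$\neg z$ and, for each vertex, the clause saying that its predecessors
imply it. The next lemma is known~\cite{biw,urq}; we include the short
proof.

\begin{lemma}
\label{pebbling}
$B_T$ has a decision tree of size at most $T$. There is a strategy that
answers any $P=\Omega(T/\log T)$ queries without falsifying a clause of
$B_T$.
\end{lemma}

\begin{proof}
For the tree, query the vertices in topological order until a clause is
false.

Let $A$ and $B$ be the vertices answered true and false so far. Let
$f(A,B)$ be the number of pebbles needed to reach some vertex of
$B\cup\{z\}$ when the vertices of $A$ carry permanent pebbles at no cost.
Then
\[
f(A,B)\le\max\{f(A,B\cup\{u\}),\;1+f(A\cup\{u\},B)\}.
\]
Indeed, play as for the first term; if the vertex reached is $u$, keep
only its pebble and play as for the second. Every query thus has an
answer that lowers $f$ by at most one. A falsified clause implies $f\le1$,
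so we can take $P=f(\emptyset,\emptyset)-2$.
\end{proof}

Let $A=(Q_{u,j})$ be an array of quantified formulae with $g=1$ and $c=k$.
It has a row for each vertex $u$ and $m$ columns. Let $\Gamma$ be built
from its $N=Tm$ entries and a complete graph $H$, and write $e_{u,j}$ for
the activity bits of level $0$. Take new variables $x_{u,j}$. For every
clause $\gamma(u_1,\ldots,u_a)$ of $B_T$, where $a\le3$, and all columns
$j_1,\ldots,j_a$, form the clause
\[
\gamma(x_{u_1,j_1},\ldots,x_{u_a,j_a})\vee
e_{u_1,j_1}\vee\cdots\vee e_{u_a,j_a}.
\]
These clauses resemble the lifted clauses of~\cite{bhp}. Let $L$ be their
set, and put $F_A=(\Gamma\cup L)^\oplus$.

Let $\sigma$ map rows to columns. We say that $A$ \emph{hides} $\sigma$ if
$Q_{u,j}$ is true exactly when $j=\sigma(u)$. The variables
$x_{u,\sigma(u)}$ are then called \emph{hidden}.

\begin{lemma}
\label{hidden}
Let $A$ hide $\sigma$, and let $t\le M$.
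\begin{enumerate}
\item $F_A$ is unsatisfiable, and $s(F_A)\le T+(T+1)2^{2d+6}$.
\item In every search tree of $F_A$ of size less than $2^{t-1}$, some
trace has a prefix of length at most $P+2t$ that sets $P$ hidden
variables.
\end{enumerate}
\end{lemma}

\begin{proof}
Run the decision tree of $B_T$ on the hidden variables. At each of its at
most $T+1$ ends, some clause of $L$ has all its $x$-literals false and
mentions only true entries of $A$. Read the twins of its at most three
variables $e_{u,j}$. Either a clause is falsified or one of these
variables is true. In the second case Lemma~\ref{gamma} finishes the tree
within depth $2d$. This proves the first claim.

For the second, define an opponent as follows. On hidden variables it
uses the strategy of Lemma~\ref{pebbling}. It declares all other
variables $x_{u,j}$ free, and on twins it acts as the twin opponent. It
stops when it has tossed $t$ coins or set $P$ hidden variables.

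No clause coming from $\Gamma$ is falsified, since at most $t\le M$
queries are made. A clause coming from $L$ can be falsified only if all
its variables $e_{u,j}$ were answered false. Then all its $x$-variables are
hidden, and their values do not falsify $\gamma$. So the opponent is safe.

By Lemma~\ref{walk}, some walk tosses fewer than $t$ coins. That walk sets
$P$ hidden variables, fewer than $t$ free variables, and fewer than $t$
second twins.
\end{proof}

A selector that allows a small tree must thus allow a path made mostly of
hidden variables. It allows too few paths for this to happen by chance,
so it must be able to tell true entries from false ones. We make this
precise by a hybrid and minimax argument, in the spirit of the lower
bounds for instance compression and direct products of~\cite{fs,dru}.

\begin{theorem}
\label{main}
Assume $\PSPACE\not\subseteq\NP/\poly$. Let $0<\eps<\kappa\le1$, and let
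$S$ be a selector that returns at most $n^{1-\kappa}$ candidates. There
are unsatisfiable formulae $F$, with $n$ arbitrarily large and
$|F|=n^{O(1)}$, such that
\[
s(F)\le2^{n^\eps}
\qquad\text{and}\qquad
\Pr\bigl[s_S(F)\le2^{n^{\kappa-\eps}}\bigr]\le2^{-n^{\kappa-\eps}}.
\]
\end{theorem}

\begin{proof}
Let $k$ be a large power of two and $\nu=k^{\lceil8/\eps\rceil}$. With $P$
as in Lemma~\ref{pebbling}, put
\[
\ell=\lfloor\nu^{1-\kappa}\rfloor,\qquad
m=16\ell,\qquad
T=\lfloor\nu^{\kappa-\eps/2}\rfloor,\qquad
t=\Bigl\lfloor\frac{P}{2\log(4\ell)}\Bigr\rfloor .
\]
Let $M$ be the least power of two that is at least $t$. Since
$t=\Omega(T/\log^2\nu)$, we have $\nu^{\kappa-\eps}+2\le t\le P/4$.

Every $F_A$ has at least $N$ and at most $O(N\log\nu+Mk(k+\log\nu))$
variables. Here $N=\Theta(\nu^{1-\eps/2})$, $M\le T$ and
$k^2\le\nu^{\eps/4}$. Hence $\sqrt\nu\le n\le\nu$, and $S$ returns at most
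$\ell$ candidates on $F_A$. The clauses of $\Gamma\cup L$ have $O(\log\nu)$
literals, so $|F_A|=\nu^{O(1)}$. If $A$ hides a map, Lemma~\ref{hidden}
gives $s(F_A)\le2^{O(k\log\nu)}\le2^{n^\eps}$.

Suppose that the conclusion fails. Then, for all large $k$ and every $A$
that hides a map,
\begin{equation}
\label{lucky}
\Pr[s_S(F_A)<2^{t-1}]\ge2^{-t}.
\end{equation}
From this we build nondeterministic circuits of size $\nu^{O(1)}$ for the
true quantified formulae with parameter $k$.

Take any array $A$, map $\sigma$ and seed $\omega$. Call a sequence of
literals \emph{allowed} if it has length at most $P+2t$ and is a prefix of
a trace of DPLL on $F_A$ in which every branching variable is a candidate
of $S$ with seed $\omega$. Let $\Hit(A,\sigma,\omega)$ say that some allowed
sequence sets $P$ of the variables $x_{u,\sigma(u)}$. Given $B_T$, this can
be verified in time $\nu^{O(1)}$ by guessing the sequence.

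Fix $A$ and $\omega$, and let $\sigma$ be uniformly random. An allowed
sequence can be extended by one literal in at most $2\ell$ ways, so there
are at most $(2\ell)^{P+2t}$ maximal ones. Each has at most $2^{P+2t}$ sets
of $P$ positions. The variables in such a set are all of the form
$x_{u,\sigma(u)}$ with probability at most $m^{-P}$. Therefore
\begin{equation}
\label{chance}
\Pr_\sigma[\Hit(A,\sigma,\omega)]
\le\frac{(4\ell)^{P+2t}}{(16\ell)^P}
=\frac{(4\ell)^{2t}}{4^P}\le2^{-P}.
\end{equation}

Let $\psi$ be a random affine map over $\mathrm{GF}(2)$ from
$\{0,1\}^{t+1}$ to the seeds. Its values are uniform and pairwise
independent. Let $\Hit^*(A,\sigma,\psi)$ say that $\Hit(A,\sigma,\psi(y))$
holds for some $y$. This too can be verified in time $\nu^{O(1)}$.

If $A$ hides $\sigma$, then by \eqref{lucky} and Lemma~\ref{hidden} at least
a fraction $2^{-t}$ of the seeds satisfy $\Hit$. By Chebyshev's inequality,
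$\Hit^*$ then holds with probability at least $1/2$. If instead $\sigma$ is
uniform and independent of $A$, then by \eqref{chance} it holds with
probability at most $2^{t+1-P}\le1/4$.

Let $\mu_0$ be any distribution on the false quantified formulae with
parameter $k$, and $\mu_1$ any distribution on the true ones. Number the
rows from $1$ to $T$, and draw $\sigma$ and $\psi$ uniformly. For
$0\le i\le T$, let $A_i$ have independent entries, drawn from $\mu_1$ at the
positions $(u,\sigma(u))$ with $u\le i$ and from $\mu_0$ elsewhere. Then $A_0$
is independent of $\sigma$, while $A_T$ hides $\sigma$. So for some $i$ the
probability of $\Hit^*$ grows by at least $1/(4T)$ from $A_{i-1}$ to $A_i$.

By averaging, we can fix $\sigma$, $\psi$ and all entries except the one at
$(i,\sigma(i))$ so that this increase is kept. What remains is a
nondeterministic circuit $C$ that reads one quantified formula and satisfies
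\[
\Pr_{Q\sim\mu_1}[C\text{ accepts }Q]-
\Pr_{Q\sim\mu_0}[C\text{ accepts }Q]\ge\frac1{4T}.
\]
Its size is bounded by a polynomial in $\nu$ that does not depend on
$\mu_0$ and $\mu_1$.

Apply the minimax theorem to the finite game in which one player picks a
circuit of this size and the other picks a false and a true formula. We
get one distribution on circuits under which every true formula is
accepted with probability at least $1/(4T)$ higher than every false one.

There are $2^{O(k^2)}$ formulae. By Hoeffding's inequality, some sample of
$O(T^2k^2)$ circuits approximates all their acceptance probabilities within
$1/(10T)$. Hence there is a number $\theta$ such that $Q$ is true if and only
if at least $\theta$ circuits of the sample accept it. This is verified by
guessing $\theta$ accepting computations. As $\nu$ is polynomial in $k$, we
obtain $\PSPACE\subseteq\NP/\poly$, a contradiction.
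\end{proof}

Since the probability in the theorem is exponentially small, restarting
with independent seeds still takes exponential expected time. Also, the
proof uses $S$ only as a subroutine. The theorem therefore holds for
selectors with an oracle $O$, such as a satisfiability or model counting
oracle, provided that $\PSPACE\not\subseteq\NP^O/\poly$.

We now show that the exponent $\kappa$ cannot be improved. The seed of the
\emph{random selector} $S_\ell$ consists of sets $W_0,\ldots,W_{2n}$, each
made of $\ell$ independent uniform draws from the variables of $F$. At depth
$j$ it returns the members of $W_j$ that occur in the current formula. If
there are none, it returns the first variable of that formula.

\begin{theorem}
\label{random}
For every unsatisfiable $F$ and $1\le\ell\le n$, with probability at least
$1-1/n$,
\[
s_{S_\ell}(F)\le n^{O((n/\ell)\log(s(F)+2))}.
\]
\end{theorem}

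\begin{proof}
Put $K=2n/\ell$ and $w=\lceil5K\ln n\rceil$. A set $W_j$ misses a given set
of $y$ variables with probability at most $e^{-y/K}$; the factor two allows
for making the draws from random bits. We may assume $2w<n$, since every
tree has size below $2^n$.

Let $E$ be the following event: for every $j\le n$, every set $X$ of at most
$w$ variables can be mapped injectively to $\{j,\ldots,j+2w-1\}$ so that a
variable mapped to $i$ belongs to $W_i$. If this fails for some $j$, then by
Hall's theorem some $y\le w$ variables meet fewer than $y$ of these $2w$
sets. For given $j$ and $y$, this has probability at most
$n^y(2w)^ye^{-wy/K}\le n^{-3y}$. So $E$ fails with probability at most
$1/(2n)$.

To \emph{clear} $X$ from a node of depth $j$, take such a map and build the
next $2w$ levels. On each level, branch on the variable mapped to it, if
there is one and it still occurs, and on any candidate otherwise. This uses
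fewer than $2^{2w}$ nodes and leaves at most $2^{2w}$ open ends, where no
variable of $X$ occurs. If there is no such map, we abandon the subtree.
This never happens when $E$ holds.

We build a tree recursively. Consider a node of depth $j$ whose formula $G$
has rank at most $r$, and fix an $r$-chain $\lambda_1,\ldots,\lambda_p$ of $G$
without looking at $W_j,W_{j+1},\ldots$
\begin{enumerate}
\item If $p\le w$, clear the variables of the chain.
\item Otherwise, if $W_j$ contains the variable of some $\lambda_i$ with
$i\le w$, branch on it. On the side of $\lambda_i$, clear the variables of
$\lambda_1,\ldots,\lambda_{i-1}$. On the other side, continue with the bound
$r$.
\item Otherwise, branch on any candidate and continue on both sides with the
bound $r$. This case has probability at most $e^{-w/K}\le n^{-5}$.
\end{enumerate}
The formula at an open end of a clearing is $G|\rho$ for some $\rho$ that
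sets all the cleared variables, since those that merely vanished can be
given any value. Consider the first literal of the chain that $\rho$ makes
true. By the definition of a chain and Lemma~\ref{rank}, $G|\rho$ has rank at
most $r-1$. We continue there with that bound.

The construction reaches a recursive call at depth $j$ using only
$W_0,\ldots,W_{j-1}$. Let $z(r,a)$ be the largest expected number of nodes
built from a formula of rank at most $r$ with at most $a$ variables. Then
$z(0,a)=z(r,0)=0$ and
\[
z(r,a)\le(1+n^{-5})\,z(r,a-1)+2^{2w}\bigl(1+z(r-1,n)\bigr).
\]
Thus $z(r,n)\le2n\,2^{2w}(1+z(r-1,n))$, and so $z(r,n)\le(4n\,2^{2w})^r$. By
Markov's inequality, the size exceeds $2n$ times this bound with probability
at most $1/(2n)$. Taking $r=\rk(F)\le1+\log(s(F)+1)$ completes the proof.
\end{proof}

For $\ell=\lfloor n^{1-\kappa}\rfloor$ and $s(F)\le2^{n^\eps}$, this bound is
$2^{O(n^{\kappa+\eps}\log n)}$.

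\section{Branching with Memory}
\label{sec-memory}

A rule with memory can spread the computation of Lemma~\ref{rank} over many
choices. It has to branch blindly in the meantime, and cannot undo those
choices. In a depth-first search, however, they leave only $n+1$ subtrees
unfinished.

\begin{theorem}
\label{memory}
There is a rule with memory that, on every unsatisfiable $F$, builds a tree
of size $n^{O(\log(s(F)+2))}$ and stores $O(n\log n\,\log(s(F)+2))$ bits.
\end{theorem}

\begin{proof}
We describe a recursive procedure for exploring the subtree of a node with
formula $G$. It has two phases.

In the first phase it always branches on the first available variable. At
each choice it also performs one step of the search for $r=\rk(G)$ and an
$r$-chain $\lambda_1,\ldots,\lambda_p$ of $G$. After $n^{O(r)}$ nodes, either
the subtree is finished or the chain is known. What is left then consists of
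at most $n+1$ subtrees: that of the current node, and the pending ones along
the path to it.

The second phase explores these subtrees. At a node with formula $G|\rho$,
take the least $i$ such that $\lambda_i$ is true in $\rho$ or its variable
occurs in $G|\rho$. The earlier literals are false, or can be made false
without changing the formula. Such an $i$ exists, as otherwise $G|\rho$ would
contain the empty clause. If $\lambda_i$ is true, then $\rk(G|\rho)\le r-1$,
and the procedure calls itself on this node. Otherwise it branches on the
variable of $\lambda_i$.

After such a branching, the side of $\lambda_i$ is empty or is handled by a
recursive call. Each of the $n+1$ subtrees thus has at most $n$ nodes of the
second phase and $n+1$ recursive calls. The largest size $z(r)$ for rank at
most $r$ satisfies $z(0)=0$ and
\[
z(r)\le n^{O(r)}+(n+1)\bigl(n+(n+1)z(r-1)\bigr),
\]
so $z(r)=n^{O(r)}$.

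At most $\rk(F)$ calls are active at a time. For each, the rule stores the
path to its node and its chain. For the innermost call it also stores the
state of the search for the chain. All formulae are recomputed from $F$ and
the paths. This takes $O(\rk(F)\,n\log n)$ bits and polynomial time per
choice. Lemma~\ref{rank} gives the stated bounds.
\end{proof}

Under the assumption of Theorem~\ref{tiny}, this one rule is exponentially
better than every oblivious rule on suitable formulae: it builds
$n^{O(\log n)}$ nodes where the oblivious rule builds more than
$2^{n^{1-\eps}}$. A memory somewhat shorter than the name of one variable is
not enough for such a guarantee.

\begin{corollary}
\label{few-bits}
Assume $\PSPACE\not\subseteq\NP/\poly$, and let $0<\eps<\kappa\le1$. Every
rule with a memory of $\lfloor(1-\kappa)\log n\rfloor$ bits builds trees
larger than $2^{n^{\kappa-\eps}}$ on infinitely many formulae with
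$s(F)\le2^{n^\eps}$.
\end{corollary}

\begin{proof}
Run the rule on every possible content of its memory, and return all the
variables it chooses. This is a deterministic selector with at most
$n^{1-\kappa}$ candidates, and the tree of the rule uses only candidates.
Apply Theorem~\ref{main}.
\end{proof}

\section{Conclusions}
\label{sec-conclusions}

We have separated the local and the global problem of~\cite{lib02}. Trees of
size quasi-polynomial in the optimum can be produced by DPLL itself, with
polynomial time per choice, if the rule has polynomial memory. An oblivious
polynomial-time rule can do the same only if $\PSPACE=\BPP$. Unless
$\PSPACE\subseteq\NP/\poly$, which would collapse the polynomial hierarchy,
even narrowing the choice to $n^{1-\kappa}$ variables has essentially the
same worst-case cost as doing so at random.

Exponential gaps were known for particular rules. Ouyang~\cite{ouy} gave
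formulae with trees of constant size on which several common rules take
exponential time. J\"arvisalo, Junttila and Niemel\"a~\cite{jjn} showed that
particular restrictions, such as branching only on the inputs of a circuit,
can cost exponentially. There are also exponential bounds on satisfiable
formulae for rules with a limited view of the input~\cite{ahi} or a small
work space~\cite{gae}. Those results are unconditional. Ours cover all
polynomial-time oblivious rules and selectors, and Theorem~\ref{equivalence}
shows that some assumption is then unavoidable.

Among the results that apply to all algorithms, the closest are the
conditional bounds on automatizing tree-like resolution by Alekhnovich and
Razborov~\cite{ar} and de Rezende~\cite{dr}, which are at most
quasi-polynomial. The formulae of Theorem~\ref{tiny} are close to those of
Cavalar, de Rezende, Gray and Santhanam~\cite{cdgs}, who prove a gap between
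resolution depth and width. Extracting a model from a short refutation of
such formulae is an idea of~\cite{pap}. The point of Lemma~\ref{single} is
that a single path suffices, even when the tree is exponentially large. Exact
computation of resolution depth and of tree-like space was shown
$\PSPACE$-complete in~\cite{chan,hu}. We know of no earlier counterpart of
Theorems~\ref{main} and~\ref{random}.

None of our results uses the Exponential Time Hypothesis. The recently
announced subexponential algorithms for clauses of bounded width are not known
to give even time $2^{o(v)}\cdot\poly$ for general CNF formulae~\cite{art}.

Three questions remain open. The memory needed for a quasi-polynomial
guarantee is only located between about $\log n$ bits, conditionally, and
$O(n\log n\log s)$ bits. We do not know whether Theorem~\ref{main} holds with
optimal trees of polynomial size, or with clauses of three literals. Finally,
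backjumping and clause learning carry information out of closed subtrees, and
our lower bounds do not cover them.

\end{document}
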